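# ON THE OPTIMAL CONSTANTS IN STOCHASTIC PROXIMAL ACCELERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the minimization of a convex function $F+G$, where $F$ is $L$-smooth and observed through stochastic gradients of variance $\sigma^2$, $G$ is non smooth, and a solution lies within distance $D$ of the starting point. The stochastic FISTA is known to solve this problem at the optimal rate, up to numerical factors. This paper determines the optimal factors. A variant of the algorithm, with the same cost per iteration, reaches an expected error $\varepsilon$ in $\sqrt{LD^2/\varepsilon}+\sigma^2D^2/\varepsilon^2+\mathcal O(1)$ iterations. No randomized method can lower either of the two unit constants. For small $\varepsilon$, no method can save more than a quarter of this total, whatever the noise level. After $n$ iterations, the error is at most $LD^2/n^2+\sigma D/\sqrt n$ plus a logarithmic cross term, and we prove that such a term is unavoidable.

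**Index Terms**— FISTA, Stochastic optimization, Oracle complexity, Sharp constants

## 1. INTRODUCTION

Regularized estimation problems commonly take the form

$$\min_{x\in\mathsf X}\ H(x):=F(x)+G(x),\tag{1}$$

where $\mathsf X$ is a Euclidean space, $F$ is convex with an $L$-Lipschitz gradient, and $G$ is a convex function handled through $\mathrm{prox}_{\gamma G}(x)=\arg\min_y \gamma G(y)+\frac12\|x-y\|^2$. Started within distance $D$ of a solution, FISTA [1, 2] has an error of about $2LD^2/n^2$ after $n$ iterations. The optimized gradient method [3] (for $G\equiv0$) and OptISTA [4] reduce the constant from $2$ to $1$, which is optimal [5]. A strongly convex counterpart is given in [6].

Less is known when $\nabla F(x)$ is replaced by an unbiased estimate $g(\xi,x)$ of variance at most $\sigma^2$. Salim and Hachem [7] showed that the stochastic FISTA has an error $\mathcal O(\log(n)/\sqrt n)$ with decreasing step sizes and $\mathcal O(1/\sqrt n)$ with a tuned constant step size. They also showed that it stays accelerated in its first iterations. The order $LD^2/n^2+\sigma D/\sqrt n$ was first reached by Lan [8] (see also [9, 10]), and it is optimal [11, 12]. These upper and lower bounds match only up to numerical factors.

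To find the right factors, we study the following algorithm. Given non increasing step sizes $\gamma_n\in(0,1/L]$, let $a_n=n\gamma_n$, $A_n=a_1+\dots+a_n$ and $A_0=0$. Starting from $z_0=x_0$, iterate

$$y_n=(A_{n-1}x_{n-1}+a_nz_{n-1})/A_n,\tag{2}$$

$$z_n=\mathrm{prox}_{a_nG}\big(z_{n-1}-a_n\,g(\xi_n,y_n)\big),\tag{3}$$

$$x_n=y_n+\frac{n+1}{2n}\,\frac{a_n}{A_n}\,(z_n-z_{n-1}).\tag{4}$$

With $1$ in place of $(n+1)/(2n)$, this is the scheme of [13] on which [8] is built. With $G\equiv0$, exact gradients and $\gamma_n\equiv1/L$, it is a variant of the optimized gradient method found in [14]. Using a stochastic Lyapunov function, we show that (2)–(4) attains the constant $1$ in the deterministic term and in the stochastic term simultaneously. We then prove a lower bound for all randomized methods, which also covers the transition between the two regimes. To our knowledge, both results are new, even when $G\equiv0$.

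The closest sharp results concern methods without momentum. The exact worst case of the stochastic gradient algorithm is computed in [15], and that of its proximal version in [16]. For fixed $L,\sigma,D$, the best step sizes give an error equivalent to $\sigma D/\sqrt n$. However, optimality is proved there only among step size schedules, and no predetermined nonnegative schedule achieves the accelerated complexity [17]. Our lower bound shows that their leading constant is optimal among all methods. Its proof combines smoothed maxima of affine functions [5, 18], the probabilistic zero-chains of [19], and random hidden directions as in [20, 21].

## 2. CONVERGENCE RATE

Let $(\xi_n)$ be i.i.d. copies of a random variable $\xi$, let $x_0\in\mathsf X$ be deterministic, and let $L,D>0$ and $\sigma\ge0$.

**Assumption 1.** The function $G$ is convex, proper and lower semicontinuous.

**Assumption 2.** The function $F:\mathsf X\to\mathbb R$ is convex and differentiable, and $\nabla F$ is $L$-Lipschitz.

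**Assumption 3.** The map $g$ is measurable. For all $x$, $\mathbb E\,g(\xi,x)=\nabla F(x)$ and $\mathbb E\|g(\xi,x)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 4.** The function $H$ attains its minimum $H_\star$ at a point $x_\star$ with $\|x_0-x_\star\|\le D$.

These are the properties used in the proofs of [7], where $g(\xi,\cdot)$ is moreover the gradient of a convex function. We set

$$M_k=\frac{k(k+1)}2\gamma_k^2,\qquad B_k=\min\Big\{3L\gamma_ka_k^2,\ \frac{LM_k^2}{A_k-LM_k}\Big\}.$$

The denominator is nonnegative by (11) below, and the fraction is read as $+\infty$ when the denominator is zero.

**Theorem 1.** Under assumptions 1–4, the iterates (2)–(4) satisfy, for all $n\ge1$,

$$\mathbb EH(x_n)-H_\star\le\frac1{2A_n}\Big(D^2+\sigma^2\sum_{k=1}^n(a_k^2+B_k)\Big).\tag{5}$$

**Theorem 2.** Under assumptions 1–4, let $\alpha>0$, $b=2L\alpha$ and

$$\gamma_k=\frac{\alpha}{k+b}\Big(1+\frac b{k+b+1}\Big).$$

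Then, for all $n\ge1$,

$$\mathbb EH(x_n)-H_\star\le\frac{LD^2}{n(n+1)}+\frac{D^2}{2\alpha n}+\frac{\alpha\sigma^2}2+\frac{L\alpha^2\sigma^2}{8n}\log\Big(1+\frac n{2L\alpha}\Big).\tag{6}$$

In particular, if $\sigma>0$ and $\alpha=D/(\sigma\sqrt n)$,

$$\mathbb EH(x_n)-H_\star\le\frac{LD^2}{n(n+1)}+\frac{\sigma D}{\sqrt n}+\frac{LD^2}{8n^2}\log\Big(1+\frac\tau2\Big),\qquad\tau:=\frac{\sigma n^{3/2}}{LD}.\tag{7}$$

The last term of (7) never exceeds $\sigma D/(16\sqrt n)$. No cross term is needed when performance is measured by the number of iterations. For $\varepsilon>0$, define

$$N_L=\sqrt{LD^2/\varepsilon},\qquad N_\sigma=\sigma^2D^2/\varepsilon^2.$$

**Theorem 3.** There is an absolute constant $n_0$ with the following property. Under assumptions 1–4, if $n\ge\max(n_0,\,N_L+N_\sigma)$, then explicit step sizes depending only on $(n,L,\sigma,D)$ give $\mathbb EH(x_n)-H_\star\le\varepsilon$.

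We now turn to optimality. An *$n$-query method* knows $x_0,G,L,\sigma,D$ and produces points $q_1,\dots,q_{n+1}\in\mathsf X$. Each $q_t$ is a Borel function of an independent random seed and of the previous answers $(F(q_s),g(\xi_s,q_s))$, $s<t$. Thus, exact function values are available, and the queries are unrestricted. Let

$$R_n=\sup_{\mathsf X}\ \inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb EH(q_{n+1})-H_\star,\qquad N(\varepsilon)=\min\{n:R_n\le\varepsilon\},$$

where the problems are those satisfying assumptions 1–4. For $\theta>0$, let

$$\lambda(\theta)=\frac{2\theta}{\sqrt{(\sinh2\theta+2\theta)\tanh\theta}},\qquad\mu(\theta)=\frac{\sinh2\theta-2\theta}{(\sinh2\theta+2\theta)\tanh^2\theta}.\tag{8}$$

**Theorem 4.** For all $\theta>0$ and $\eta\in(0,1)$, there exists $C(\theta,\eta)$ such that, if $N_L\ge C(\theta,\eta)$, then for every $\sigma\ge0$,

$$N(\varepsilon)\ge(1-\eta)\big(\lambda(\theta)N_L+\mu(\theta)N_\sigma\big).\tag{9}$$

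This holds even if the problems are restricted to $G\equiv0$. Consequently, once $N_L$ exceeds an absolute constant,

$$\tfrac34\,(N_L+N_\sigma)\le N(\varepsilon)\le\lceil N_L+N_\sigma\rceil.\tag{10}$$

Moreover, $N(\varepsilon)/(N_L+N_\sigma)\to1$ whenever $N_L\to\infty$ and $N_\sigma/N_L$ tends to $0$ or to $\infty$.

Hence, a bound $N(\varepsilon)\le c_1N_L+c_2N_\sigma+\mathcal O(1)$ holds for all values of the parameters **if and only if** $c_1\ge1$ and $c_2\ge1$. Also, $\sqrt n\,R_n\to\sigma D$ for fixed $L,\sigma,D$.

## 3. DERIVATION OF THE CONVERGENCE RATES

### 3.1. Proof of theorem 1

Since $(\gamma_k)$ is non increasing, $A_k\ge\gamma_kk(k+1)/2$. Setting $M_0=0$ and $M_k'=a_k^2-M_k=k(k-1)\gamma_k^2/2$, we get

$$M_k\le\gamma_kA_k\le\frac{A_k}L,\qquad\frac{a_k}{A_k}\le\frac2{k+1},\qquad0\le M'_k\le M_{k-1}.\tag{11}$$

Denote the noise by $\zeta_k=g(\xi_k,y_k)-\nabla F(y_k)$. By (3), the vector $s_k=(z_{k-1}-z_k)/a_k-g(\xi_k,y_k)$ belongs to $\partial G(z_k)$. We put $s_0=0$ and $F_y(x)=F(y)+\langle\nabla F(y),x-y\rangle$.

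**Lemma 5.** For $y\in\mathsf X$, let $V_0(y)=\frac12\|x_0-x_\star\|^2$ and, for $k\ge1$,

$$V_k(y)=A_k\big(F_y(x_k)+G(x_k)-H_\star\big)+\frac12\|z_k-x_\star\|^2+\frac{M_k}2\|\nabla F(y)+s_k\|^2.$$

Then, on every trajectory, for all $k\ge1$ and all $y\in\mathsf X$,

$$V_k(y)\le V_{k-1}(y_k)+\langle\zeta_k,v_k\rangle+\frac{a_k^2}2\|\zeta_k\|^2+\chi_k,$$

where $v_k=M_k'(\nabla F(y_k)+s_{k-1})-a_k(z_{k-1}-x_\star)$ and

$$\chi_k=-M_k\langle\Delta,\zeta_k\rangle-\frac{A_k-LM_k}{2L}\|\Delta\|^2,\qquad\Delta=\nabla F(y)-\nabla F(y_k).$$

Appendix 5.1 contains the proof. Apply the lemma with $y=y_{k+1}$ for $k<n$ and with $y=x_n$ for $k=n$, and sum over $k$. The final term satisfies $V_n(x_n)\ge A_n(H(x_n)-H_\star)$.

All the vectors involved are square integrable, by induction, because $\nabla F$ and the proximity operator are Lipschitz. Since $v_k$ depends only on $\xi_1,\dots,\xi_{k-1}$, we have $\mathbb E\langle\zeta_k,v_k\rangle=0$. It remains to show that $\mathbb E\chi_k\le B_k\sigma^2/2$.

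If $A_k>LM_k$, maximizing over $\Delta$ gives

$$\chi_k\le\frac{LM_k^2}{2(A_k-LM_k)}\|\zeta_k\|^2.$$

For the other bound, fix $\xi_1,\dots,\xi_{k-1}$ and view the iterates as functions of $\zeta_k$. Then $z_k$ is $a_k$-Lipschitz, and $x_k$ is Lipschitz with constant $M_k/A_k\le\gamma_k$. By (11), the chosen point is $y=(1-t)x_k+tz_k$ with a deterministic $t\in[0,2/(k+2)]$. Hence $\Delta$ is Lipschitz with constant

$$L\gamma_k(1-t+tk)\le\frac{3kL\gamma_k}{k+2}.$$

Let $\Delta^0$ be its value at $\zeta_k=0$. Since $\mathbb E\langle\Delta^0,\zeta_k\rangle=0$,

$$\mathbb E\chi_k\le-M_k\,\mathbb E\langle\Delta-\Delta^0,\zeta_k\rangle\le\frac{3kL\gamma_kM_k}{k+2}\sigma^2\le\frac32L\gamma_ka_k^2\sigma^2.$$

This proves theorem 1. ∎

### 3.2. Proof of theorem 2

The step sizes are decreasing and smaller than $2\alpha/b=1/L$. Write $u=k+b$ and $v=k+2b+1$. Direct computation gives

$$a_k=\frac{\alpha kv}{u(u+1)}=\alpha-\frac{\alpha b(b+1)}{u(u+1)},\qquad A_k=\frac{\alpha k(k+1)}{u+1},\qquad\frac{LM_k}{A_k}=\frac{bv^2}{4u^2(u+1)}.\tag{12}$$

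Let $Q=4k^2+11kb+8b^2+4k+5b$. Expanding, we find for $k\ge1$ that

$$4u^2(u+1)-bv^2=kQ+(k-1)b\ \ge\ kQ,$$

$$(k+4b+4)Q-4v^3=3k^2b+4kb^2+8k^2+4b^2+(17k-4)b+4(k-1)\ \ge\ 0.$$

Using these two inequalities in turn,

$$B_k\le M_k\frac{bv^2}{kQ}=\frac{\alpha ba_k}{u(u+1)}\cdot\frac{k+1}{2k}\cdot\frac{v^3}Q\le\frac{\alpha ba_k}{u(u+1)}\Big(\frac{k+1}8+b+1\Big).$$

The term $b+1$ cancels when we add $a_k^2$, by the second expression of $a_k$ in (12). For $k\le n$, we also have $a_k\le\alpha$ and $\alpha(k+1)/(u+1)\le A_n/n$. Therefore,

$$a_k^2+B_k\le\alpha a_k+\frac{\alpha ba_k(k+1)}{8u(u+1)}\le\alpha a_k+\frac{\alpha bA_n}{8n(k+b)}.$$

Summing over $k$,

$$\sum_{k=1}^n(a_k^2+B_k)\le\alpha A_n\Big(1+\frac b{8n}\log\Big(1+\frac nb\Big)\Big).$$

Since $\frac1{2A_n}=\frac1{2\alpha n}+\frac L{n(n+1)}$, inequality (5) gives (6), and (7) follows. ∎

### 3.3. Proof of theorem 3

By rescaling we may take $L=D=1$, and by decreasing $\varepsilon$ we may assume that $n=N_L+N_\sigma$. Let $\nu=n/N_L\ge1$. Then $\varepsilon=\nu^2/n^2$ and $\tau^2=\sigma^2n^3=\nu^3(\nu-1)$.

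*Case $\nu\ge2$.* We use the step sizes leading to (7). We have

$$\tau=\nu^2\sqrt{1-1/\nu}\le\nu^2-\frac\nu2-\frac18,\qquad\log\Big(1+\frac\tau2\Big)\le\log\frac{\nu^2+1}2\le4\nu-7.$$

The last inequality holds at $\nu=2$, and extends to $\nu\ge2$ by comparing derivatives. Thus $1+\tau+\frac18\log(1+\tau/2)\le\nu^2$, and the right hand side of (7) is at most $\varepsilon$.

*Case $\nu<2$.* Let $c=n/\nu^2\in[n/4,n]$ and $\gamma_k=\min(1,c/k)$, so that $a_k=\min(k,c)$. Consider the Lipschitz function

$$\psi(t)=4t^2-t\quad(0\le t\le1),\qquad\psi(t)=\min\Big\{3,\frac1{4(t-1)}\Big\}\quad(t>1).$$

We claim that $a_k^2+B_k\le ca_k+c^2\psi(k/c)+\mathcal O(c)$, with an absolute constant.

- If $k\le c$, this follows from $B_k\le3k^2$.
- If $c<k\le c+1$, it follows from $B_k\le3c^2=c^2\psi(1)$.
- If $k>c+1$, then $A_k\ge\int_0^k\min(t,c)\,dt=c(k-c/2)$ and $M_k\le c(c+1)/2$. Hence $A_k-M_k\ge c(k-c-\frac12)$, and $B_k\le(c+1)^2\psi\big((k-\frac12)/c\big)$.

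Comparing the sum with an integral, and using $n/c=\nu^2\le4$,

$$\sum_{k=1}^n(a_k^2+B_k)\le cA_n+c^3\int_0^{\nu^2}\psi(t)\,dt+\mathcal O(c^2).$$

On $[1,\infty)$, the derivative of $\nu\mapsto\int_0^{\nu^2}\psi-\nu$ is positive before $\nu_0=(1+\sqrt{17})/4$ and negative after. The maximum of this function is therefore

$$\frac{13}{12}+\frac14\log(6\nu_0)-\nu_0<\frac13.$$

So, when $n$ exceeds an absolute constant $n_0$, the sum is at most $cA_n+c^3(\nu+\frac12)$.

Finally, $2A_n\ge c^2(2\nu^2-1)$, $\varepsilon=1/(c\nu)^2$ and $\sigma^2=(\nu-1)/(c\nu)^3$. Inserting these in (5),

$$\frac{\mathbb EH(x_n)-H_\star}\varepsilon\le\frac{\nu-1}{2\nu}+\frac{\nu^2+(\nu-1)(\nu+\frac12)/\nu}{2\nu^2-1}=\frac{\nu-1}{2\nu}+\frac{\nu+1}{2\nu}=1.\qquad∎$$

### 3.4. Proof of theorem 4

The hard problems force every method to pass a sequence of levels of $F$ one at a time, with a geometric waiting time at each level.

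**Lemma 6.** Let $h_1>\dots>h_{m+1}>0$ and $\delta_i=h_i-h_{i+1}$, and suppose that $\sum_{i=1}^mh_i^2/\delta_i<LD^2$. Let $S$ be the sum of $m$ independent geometric variables on $\{1,2,\dots\}$, with means

$$\frac1{p_i}=1+\frac{\sigma^2}{L\delta_i}.$$

Then $R_n\ge h_{m+1}\,\mathbb P(S>n)$ for all $n$, even if the problems are restricted to $G\equiv0$.

This lemma is proved in appendix 5.2. Write $\lambda,\mu$ for $\lambda(\theta),\mu(\theta)$. Let $\rho=(1-\eta)^{1/5}$, $\varepsilon'=\varepsilon/\rho$, $m=\lfloor\rho\lambda N_L\rfloor$ and $t=\theta/(m+1)$. Choose

$$h_i=\varepsilon'\tanh(\theta)\coth(it),\qquad\text{so that}\quad h_{m+1}=\varepsilon'.$$

The subtraction formula for $\coth$ gives

$$\frac1{\delta_i}=\frac{\sinh(it)\sinh((i+1)t)}{\varepsilon'\tanh\theta\,\sinh t},\qquad\frac{h_i^2}{\delta_i}=h_i+\varepsilon'\tanh\theta\,\frac{\cosh(it)\cosh((i+1)t)}{\sinh t}.$$

Let $N_L\to\infty$. All the estimates below are uniform in $\sigma$. We have $\sum_ih_i=\mathcal O(\varepsilon'm\log m)$. The integrals of $\cosh^2$ and $\sinh^2$ over $[0,\theta]$ equal $(\sinh2\theta\pm2\theta)/4$. By Riemann sums,

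$$\sum_{i=1}^m\frac{h_i^2}{\delta_i}\sim\frac{\varepsilon'm^2}{\lambda^2}\sim\rho LD^2,\qquad\sum_{i=1}^m\frac1{\delta_i}\sim\frac{\mu m^2}{\lambda^2\varepsilon'}\sim\rho^3\mu\frac{LD^2}{\varepsilon^2}.$$

So, for $N_L$ large, lemma 6 applies and

$$\mathbb ES=m+\frac{\sigma^2}L\sum_i\frac1{\delta_i}\ge\rho^4(\lambda N_L+\mu N_\sigma).$$

Moreover, $\max_i1/\delta_i=\mathcal O(m/\varepsilon')$, whence $\max_i1/p_i=\mathcal O(\mathbb ES/m)$. The variance of $S$ is thus at most $\sum_ip_i^{-2}=\mathcal O((\mathbb ES)^2/m)$. By Chebyshev's inequality, $\mathbb P(S>\rho\,\mathbb ES)>\rho$ for $N_L$ large. It follows that $R_n>\rho\varepsilon'=\varepsilon$ for all $n\le\rho^5(\lambda N_L+\mu N_\sigma)$, which proves (9).

The lower bound in (10) follows from $\lambda(1.9)\approx0.760$ and $\mu(1.9)\approx0.776$, and the upper bound is theorem 3. The last assertion holds because $\lambda(\theta)\to1$ as $\theta\to0$ and $\mu(\theta)\to1$ as $\theta\to\infty$. ∎

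## 4. FROM THE FIRST ITERATIONS TO THE LONG TERM

The number $\tau$ in (7) is the ratio of $\sigma D/\sqrt n$ to $LD^2/n^2$. The first iterations, on which [7] focuses, correspond to $\tau\ll1$, and the long term to $\tau\gg1$.

### 4.1. Upper bounds

Let $\|x_0-x_\star\|=D$. For any admissible momentum and any non increasing step sizes below $1/L$, the general bound of [7, Theorem 2] is at least

$$\frac{2D^2}{\gamma_n(n+1)^2}+\frac{n\gamma_n\sigma^2}6.$$

Asymptotically, this is never below $2LD^2/n^2$, nor below $(2/\sqrt3)\,\sigma D/\sqrt n$. In contrast, (7) is at most $(1+o(1))LD^2/n^2$ as $\tau\to0$, and at most $(1+o(1))\sigma D/\sqrt n$ as $\tau\to\infty$.

The tuning in (7) uses $n$ and $D/\sigma$, but the gain in the first iterations requires neither. With $\gamma_k\equiv1/L$, theorem 1 gives, for all $n$,

$$\mathbb EH(x_n)-H_\star\le\frac{LD^2}{n(n+1)}+\frac{2(2n+1)\sigma^2}{3L}.$$

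### 4.2. The logarithm is necessary

One might hope for a bound $CLD^2/n^2+\sigma D/\sqrt n$ valid for all values of the parameters. The next result rules this out, however large the constant $C$ is.

**Theorem 7.** Let $0<\kappa<1/16$. For every large enough $\tau$, there exists $n_1$ such that, if $n\ge n_1$ and $\sigma=\tau LD/n^{3/2}$, then

$$\kappa\log\tau\ <\ \frac{n^2}{LD^2}\Big(R_n-\frac{\sigma D}{\sqrt n}\Big)\ \le\ 1+\frac18\log\Big(1+\frac\tau2\Big).$$

*Proof.* The upper bound follows from (7). For the lower bound, let $\Phi=\tau+\kappa\log\tau$ and $\varepsilon=\Phi LD^2/n^2$. Then $N_L=n/\sqrt\Phi$ and $N_\sigma=n\tau^2/\Phi^2$. Choose $\theta$ such that $e^{2\theta}=32\tau$. As $\tau\to\infty$, (8) gives

$$\lambda(\theta)\sim\frac{\log\tau}{4\sqrt\tau},\qquad1-\mu(\theta)\sim\frac{\log\tau}{8\tau}.$$

Therefore,

$$\frac{\lambda(\theta)N_L+\mu(\theta)N_\sigma}n=1+\Big(\frac14-\frac18-2\kappa+o(1)\Big)\frac{\log\tau}\tau.$$

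This quantity does not depend on $n$, and exceeds $1$ for large $\tau$. Fix such a $\tau$ and take $\eta$ small in (9). For large $n$ we obtain $N(\varepsilon)>n$, and hence $R_n>\varepsilon$. ∎

Two gaps remain. The best coefficient of the logarithm is only located between $1/16$ and $1/8$. When $N_L$ and $N_\sigma$ are comparable, (10) determines $N(\varepsilon)$ only up to a factor $4/3$.

## 5. APPENDIX

### 5.1. Proof of lemma 5

Write $g_k=\nabla F(y_k)$, $e=g_k+s_k$, $e'=g_k+s_{k-1}$ and $T=e+\zeta_k$. Then $z_{k-1}-z_k=a_kT$ and $A_k(x_k-y_k)=-M_kT$.

Under assumption 2, it holds that $F_y(y_k)\le F(y_k)-\|\Delta\|^2/(2L)$ [22, Theorem 2.1.5]. Therefore,

$$A_kF_y(x_k)\le A_kF(y_k)-M_k\langle g_k+\Delta,T\rangle-\frac{A_k}{2L}\|\Delta\|^2.$$

By (2), $A_kF(y_k)=A_{k-1}F_{y_k}(x_{k-1})+a_kF_{y_k}(z_{k-1})$. By convexity,

$$F_{y_k}(z_{k-1})\le F(x_\star)+\langle g_k,z_k-x_\star\rangle+a_k\langle g_k,T\rangle.$$

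Combining these three relations,

$$\begin{aligned}A_kF_y(x_k)\le{}&A_{k-1}F_{y_k}(x_{k-1})+a_kF(x_\star)+a_k\langle g_k,z_k-x_\star\rangle\\&+M_k'\langle g_k,T\rangle-M_k\langle\Delta,T\rangle-\frac{A_k}{2L}\|\Delta\|^2.\end{aligned}\tag{13}$$

Next, (2) and (4) give

$$A_kx_k=A_{k-1}x_{k-1}+\frac{M_k'}{a_k}z_{k-1}+\frac{M_k}{a_k}z_k,$$

with nonnegative weights summing to $A_k$. For $k=1$ the first two weights vanish and the corresponding terms are omitted, so $G(x_0)$ need not be finite. The subgradient inequalities read

$$G(z_{k-1})\le G(z_k)+a_k\langle s_{k-1},T\rangle\quad(k\ge2),\qquad G(z_k)\le G(x_\star)+\langle s_k,z_k-x_\star\rangle.$$

Together with the convexity of $G$, they yield

$$A_kG(x_k)\le A_{k-1}G(x_{k-1})+a_kG(x_\star)+a_k\langle s_k,z_k-x_\star\rangle+M_k'\langle s_{k-1},T\rangle.\tag{14}$$

Finally, $z_k+a_ke=z_{k-1}-a_k\zeta_k$, so that

$$\begin{aligned}\frac12\|z_k-x_\star\|^2+a_k\langle e,z_k-x_\star\rangle={}&\frac12\|z_{k-1}-x_\star\|^2-a_k\langle\zeta_k,z_{k-1}-x_\star\rangle\\&+\frac{a_k^2}2\big(\|\zeta_k\|^2-\|e\|^2\big).\end{aligned}\tag{15}$$

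We add (13), (14) and (15), and use $\nabla F(y)+s_k=e+\Delta$ and $T=e+\zeta_k$. The terms in $\langle\Delta,e\rangle$ cancel, leaving

$$\begin{aligned}V_k(y)-V_{k-1}(y_k)\le{}&\langle\zeta_k,v_k\rangle+\frac{a_k^2}2\|\zeta_k\|^2+\chi_k\\&-\frac{M_k'}2\|e\|^2+M_k'\langle e',e\rangle-\frac{M_{k-1}}2\|e'\|^2.\end{aligned}$$

By (11), the second line is at most $-\frac{M_k'}2\|e-e'\|^2\le0$. ∎

### 5.2. Proof of lemma 6

**The objective.** Choose $\beta\in(0,1)$ such that the slopes $\omega_i=\sqrt{\beta L\delta_i}$ satisfy $\sum_ih_i^2/\omega_i^2\le D^2$. Let $\omega_-$ and $\omega_+$ be the smallest and the largest slope. Take $\mathsf X=(\mathbb R^d)^m$ with $d>n+1$, $x_0=0$ and $G\equiv0$. For each $i$, let $u_i$ be a unit vector of the $i$-th block. Define

$$\ell_i(w)=h_i-\omega_i\langle u_i,w\rangle,\qquad\phi(w)=\max\big\{\omega_-(\|w\|-D)_+,\ \ell_1(w),\dots,\ell_m(w)\big\},$$

$$F(x)=\min_w\ \phi(w)+\frac L2\|w-x\|^2.$$

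As a Moreau envelope, $F$ satisfies assumption 2, and $\nabla F(x)=L(x-w)\in\partial\phi(w)$, where $w$ denotes the minimizer. Moreover, $F\ge0$, and $F$ vanishes at $x_\star=\sum_ih_iu_i/\omega_i$, whose norm is at most $D$.

**The oracle.** By the formula for the subdifferential of a maximum, $L(x-w)=rw-\sum_i\pi_i\omega_iu_i$. Here $r\ge0$, and the $\pi_i$ are nonnegative, have sum at most $1$, and vanish unless $\ell_i(w)=\phi(w)$. Solving for $w$ gives

$$w=c_0x+\frac1L\sum_{i=1}^mc_i\omega_iu_i,\tag{16}$$

where $c_0,\dots,c_m\in[0,1]$, $\sum_{i\ge1}c_i\le1$, and $c_i=0$ for every $i\ge1$ with $\ell_i(w)<\phi(w)$.

The vectors $(c_0,\dots,c_m)$ with these properties form a nonempty compact convex set, and we select its element of least norm. This selection is semialgebraic, hence Borel. It is unchanged when one orthogonal map is applied to $x,u_1,\dots,u_m$. Consequently, *$F(x)$ and the $c_i$ depend on $(x,u_1,\dots,u_m)$ only through $\|x\|$ and the numbers $\langle u_i,x\rangle$.*

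With $\xi$ uniform on $[0,1]$, set

$$g(\xi,x)=L(1-c_0)x-\sum_{i=1}^m\frac{\mathbf 1\{\xi\le p_i\}}{p_i}\,c_i\omega_iu_i.\tag{17}$$

Its mean is $L(x-w)=\nabla F(x)$. Since the $u_i$ are orthonormal, its variance is

$$\sum_{i\ge1}c_i^2\omega_i^2\Big(\frac1{p_i}-1\Big)=\beta\sigma^2\sum_{i\ge1}c_i^2\le\sigma^2.$$

Thus assumptions 1–4 hold.

**One level at a time.** Let $K=2D+2h_1/\omega_-+\omega_+/L$. Fix $\eta>0$, independent of $d$, such that $4\eta\omega_+<\omega_-$ and $4\eta\omega_+K<(1-\beta)\min_i\delta_i$. We claim that, for $k\le m$,

$$|\langle u_j,x\rangle|\le\eta\|x\|\ \text{ for all }j\ge k\quad\Longrightarrow\quad F(x)\ge h_{m+1}\ \text{ and }\ c_j=0\ \text{ for all }j>k.\tag{18}$$

Indeed, (16) gives $\|c_0x\|\le\|w\|+\omega_+/L$. Hence, for $j\ge k$,

$$\big|\ell_j(w)-h_j+c_j\beta\delta_j\big|=\omega_j|\langle u_j,c_0x\rangle|\le E:=2\eta\omega_+\max(K,\|w\|).$$

If $\|w\|\ge K$, then $\phi(w)\ge\omega_-(\|w\|-D)\ge h_1+\omega_-\|w\|/2>h_1+E$. If $\|w\|<K$, then $\phi(w)\ge\ell_k(w)\ge h_k-\beta\delta_k-E>h_{k+1}+E$. In both cases, $F(x)\ge\phi(w)>h_{k+1}+E$, while $\ell_j(w)\le h_{k+1}+E$ for $j>k$. This proves (18).

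**Hidden directions.** Fix a method. Draw the $u_i$ independently and uniformly on the unit spheres of their blocks. For each $j$, consider the *censored run* $q^j_1,\dots,q^j_{n+1}$. It uses the same seed and the same $\xi_t$ as the true run, but the term $i=j$ of (17) is deleted from every answer.

Condition on the seed, on the $\xi_t$ and on $(u_i)_{i\ne j}$. Then $q_t^j$ is a Borel function of the numbers $\langle u_j,q^j_s\rangle$, $s<t$. Apply the Gram–Schmidt process to the $j$-th blocks of these queries. Whenever a block lies in the span already built, use instead the first canonical vector outside that span. This gives orthonormal vectors $o_1,\dots,o_{n+1}$ such that the $j$-th block of $q_t^j$ lies in the span of $o_1,\dots,o_t$, and $o_t$ is a function of $(\langle u_j,o_s\rangle)_{s<t}$.

Given these $t-1$ numbers, the component of $u_j$ orthogonal to $o_1,\dots,o_{t-1}$ is uniform on a sphere of radius at most $1$ in a space of dimension $d-t+1$. This follows by induction on $t$ from rotation invariance. Hence $\mathbb E\langle u_j,o_t\rangle^2\le1/(d-n)$. Apply Markov's inequality to $\sum_t\langle u_j,o_t\rangle^2$ and take a union bound over $j$. The event

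$$\mathcal E=\big\{|\langle u_j,q_t^j\rangle|\le\eta\|q^j_t\|\ \text{ for all }j\le m\text{ and }t\le n+1\big\}$$

then has probability at least $1-m(n+1)/(\eta^2(d-n))$.

**Conclusion.** Let $J_0=1$. Let $J_t=J_{t-1}+1$ if $J_{t-1}\le m$ and $\xi_t\le p_{J_{t-1}}$, and $J_t=J_{t-1}$ otherwise. The time at which $J_t$ reaches $m+1$ is distributed as $S$, so $\mathbb P(J_n\le m)=\mathbb P(S>n)$.

We show by induction on $t\le n$ that, on $\mathcal E$, the true run and the $j$-th censored run receive the same first $t$ answers whenever $J_t\le j\le m$. There is nothing to prove if $t=0$ or $J_t>m$. Otherwise, let $k=J_{t-1}$. The induction hypothesis gives $q_t=q_t^j$ for all $j\ge k$, so (18) applies at $x=q_t$. Let $j\ge J_t$. Either $j>k$, and then $c_j=0$, or $j=k=J_t$, and then $\xi_t>p_j$. In both cases the deleted term is zero, which completes the induction.

On $\mathcal E\cap\{J_n\le m\}$, we therefore have $q_{n+1}=q_{n+1}^j$ for all $j\ge J_n$, and (18) gives $F(q_{n+1})\ge h_{m+1}$. Thus

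$$\mathbb EF(q_{n+1})\ge h_{m+1}\Big(\mathbb P(S>n)-\frac{m(n+1)}{\eta^2(d-n)}\Big).$$

This holds on average over $(u_i)$, hence for some fixed $(u_i)$. Letting $d\to\infty$ proves the lemma. ∎

**Remark.** The oracle (17) need not be the gradient of a convex function, as is required in [7]. Both unit constants nevertheless remain optimal in that smaller class. For $\sigma=0$, (17) is the exact gradient.

For the stochastic term, take equal gaps $\delta_i=\varsigma h_{m+1}/m$ with $\varsigma>0$ fixed, so that $p_i\equiv p$ and $\omega_i\equiv\omega$. Replace (17) by the gradient of the convex function $\mathbf 1\{\xi\le p\}F/p$. Its variance is at most $\sigma^2$, because $F$ is $\omega$-Lipschitz. The proof above is unchanged, since only the coefficient of $x$ in (17) is modified. Choose the largest $m$ such that $(1+\varsigma)^2h_{m+1}m^2/\varsigma<LD^2$. As $LD^2/h_{m+1}\to\infty$, the variable $S/\mathbb ES$ tends to $1$ in probability, and

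$$\mathbb ES\ge(1-o(1))\frac{\sigma^2D^2}{(1+\varsigma)^2h_{m+1}^2}.$$

Taking $h_{m+1}=(1+\varsigma)\varepsilon$ with $\varsigma$ arbitrarily small shows that $(1-o(1))N_\sigma$ queries are needed.
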